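# The price of covariate-dependent censoring in conditional quantile estimation for associated data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djelladj and Tatachak obtained a strong uniform rate for a conditional quantile estimator from associated data, with censoring independent of the $d$-dimensional covariate. We determine how far this independence can be relaxed to conditional independence given the covariate. We assume a twice continuously differentiable joint density, bounded pair densities and the usual non-degeneracy conditions. If the unknown censoring law is merely continuous in the covariate, then no estimator has a rate of convergence, however fast the covariances decay. If the covariances decay exponentially and the censoring law has modulus of continuity $(\log(e/u))^{-b}$, then the minimax uniform rate is $(\log n/n)^{\min\{b,\,2/(d+4)\}}$. If the covariances decay like $s^{-a}$ with $a\ge 2+2/d$ and the censoring law is $\beta$-Hölder, then the minimax pointwise rate is $n^{-\min\{a\beta/(2+d\beta),\,2/(d+4)\}}$. Under geometric strong mixing, in contrast, the rate $(\log n/n)^{2/(d+4)}$ needs no regularity of the censoring law in the covariate.

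**Keywords:** Associated data, Conditional quantile, Covariate-dependent censoring, Minimax lower bound, Strong mixing.

**AMS Classification:** 62G20, 62N02, 62C20, 60E15

## 1. Introduction

Consider a strictly stationary sequence $W_i=(X_i,T_i)$, where $T_i$ is a lifetime and $X_i\in\mathbb R^d$ is a covariate. Each lifetime is censored by a time $C_i$, so that the data are
$$(X_i,Y_i,\delta_i),\qquad Y_i=\min(T_i,C_i),\quad \delta_i=\mathbb 1_{\{T_i\le C_i\}},\quad 1\le i\le n .$$
Write $F(t|x)$ for the conditional distribution function (df) of $T_1$ given $X_1=x$. For a fixed $p\in(0,1)$, the target is
$$\xi_p(x)=\inf\{t: F(t|x)\ge p\}.$$
The sequence is *associated* if any two bounded non-decreasing functions of finitely many of its coordinates have non-negative covariance (Esary *et al.* [8]).

For associated data with exponentially decaying covariances, Djelladj and Tatachak [6] give an almost sure uniform rate for a kernel estimator of $\xi_p$. With the best bandwidths and a large decay parameter, this rate is $(\log n/n)^{2/(d+4)}$. To identify the model, they take the censoring times independent of both lifetimes and covariates.

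Identification requires less: it is enough that $C_i$ and $T_i$ be independent given $X_i$. This is the standard assumption in censored regression. For independent data it is used by Beran [2], Dabrowska [4] and Li and Doss [10]. Under strong mixing, El Ghouch and Van Keilegom [7] use it for conditional quantiles. Results for geometrically mixing data usually have counterparts for associated data with exponentially decaying covariances, so one may expect the rate of [6] to survive under conditional independence.

We show that it does not, for any estimator, and we find the exact loss. Covariances do not see memory stored in the late digits of a covariate. That memory is harmless to a kernel smoother, until a censoring mechanism that depends on the same digits turns it into a bias. Under exponential covariance decay, the rate of [6] survives a modulus of continuity $(\log(e/u))^{-b}$ of the censoring law if and only if $b\ge 2/(d+4)$. Under decay $s^{-a}$ with $a\ge2+2/d$, the classical pointwise rate survives $\beta$-Hölder censoring if and only if $\beta\ge 4/(a(d+4)-2d)$. To our knowledge, these are the first minimax results for associated data with covariate-dependent censoring.

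The construction uses three earlier ideas. Dependence hidden in digits underlies the non-mixing example of Andrews [1]. Robins and Ritov [12] used random rough nuisance functions to show that an ignorable but unknown missingness mechanism can prevent estimation. Kennedy *et al.* [9] offset a smooth change in a target by a product of two rough perturbations. In [9] and [12] the data are independent and the outcome regression is itself rough. Here the law of $(X_1,T_1)$ is twice differentiable, and independent data would suffer no loss. The roughness must therefore be carried by the dependence, while association and small covariances are preserved.

Section 2 defines an estimator that attains the rates. Section 3 contains the assumptions and results. Section 4 describes the least favourable models, and Section 5 gives the proofs.

## 2. Notations and estimators

We take $W_i\in[0,1]^{d+1}$, with density $f$, and put $S(x,t)=\int_t^1f(x,s)\,ds$. Given the whole sequence $(W_i)$, the $C_i$ are independent, and $C_i$ has df $G(\cdot|X_i)$. We write $\overline G=1-G$. The censoring model of [6] is the case where $G(t|x)$ does not depend on $x$.

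Let $|\cdot|$ be the maximum norm, $\Omega=[1/3,2/3]^d$, $\Omega_0=[1/4,3/4]^d$ and $\|g\|_\Omega=\sup_\Omega|g|$. Fix $\tau\in(0,1)$.

Let $K$ be a symmetric Lipschitz probability density supported in $[-1,1]^d$. For a bandwidth $h$, put $u_i=(X_i-x)/h$, $U(u)=(1,u^\top)^\top$ and
$$R_n(x,t)=\frac1{nh^d}\sum_{i=1}^nK(u_i)U(u_i)U(u_i)^\top\mathbb 1_{\{Y_i\ge t\}},\qquad
N_n(x,t)=\frac1{nh^d}\sum_{i=1}^nK(u_i)U(u_i)\,\delta_i\mathbb 1_{\{Y_i\le t\}} .$$
As in Li and Doss [10], we estimate the cumulative hazard $\Lambda=-\log(1-F)$ by local linear fitting:
$$\Lambda_n(t|x)=\mathbf e_1^\top\int_0^tR_n(x,s)^{-1}N_n(x,ds).$$
Here $\mathbf e_1=(1,0,\dots,0)^\top$, and the inverse of a singular matrix is read as $0$. Since $\Lambda_n$ need not be monotone, we invert it by rearrangement, as in Dette and Volgushev [5]:
$$\xi_{p,n}(x)=\int_0^\tau\mathbb 1_{\{\Lambda_n(t|x)<-\log(1-p)\}}\,dt. \tag{2.1}$$
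An arbitrary estimator based on the first $n$ observations is denoted by $\tilde\xi_n$.

## 3. Assumptions and main results

Fix $M\ge M_0$, where $M_0=M_0(d,p,\tau)$ is the constant of Proposition 4.1. The relations $\lesssim$ and $\asymp$ hide constants that depend only on $K$ and the parameters of the class considered.

**B1.** The density $f$ is of class $\mathcal C^2$ on $\mathbb R^{d+1}$. It is bounded by $M$, as are its partial derivatives of orders one and two. Moreover $S(x,\tau)\ge1/M$ on $\Omega_0$.

**B2.** For $x\in\Omega$, $\xi_p(x)\le\tau$ and $|F(t|x)-p|\ge|t-\xi_p(x)|/M$ for all $t\in[0,\tau]$.

**B3.** For $i\ne j$, the pair $(W_i,W_j)$ has a density bounded by $M$.

**B4.** For every $x$, $G(\cdot|x)$ is $M$-Lipschitz, $G(0|x)=0$ and $\overline G(1|x)\ge1/M$.

**B5.** The sequence $(W_i)$ is associated, and $\sum_{k,l=1}^{d+1}\operatorname{Cov}(W_i^k,W_j^l)\le M\rho(|i-j|)$ for $i\ne j$.

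**B6.** $|G(t|x)-G(t|x')|\le M\omega(|x-x'|)$ for all $t\in[0,1]$ and $x\neq x'$ in $[0,1]^d$.

Let $\mathcal P(\rho,\omega)$ be the class of laws satisfying **B1**–**B6**.

**3.1. Remark.** Assumptions **B1**–**B5** are quantitative counterparts of the conditions of [6]. The covariance condition A8 of [6] is stated for $(X_i,Y_i)$ rather than $(X_i,T_i)$. Every law used in our lower bounds satisfies the covariance bound in both forms, and has bounded pair densities for $(X_i,Y_i)$. So the lower bounds remain valid if these conditions are added.

The first result says that continuity of the censoring law gives no rate at all. Like the results of [6], it concerns a single law and holds almost surely.

**3.2. Theorem.** *Let $\rho$ be any non-increasing sequence in $(0,1]$, and let $a_n>0$ tend to $0$. For every sequence of estimators $\tilde\xi_n$, there is a law satisfying **B1**–**B5**, with $G$ continuous in $(t,x)$, under which*
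$$\limsup_{n\to\infty}\ a_n^{-1}\|\tilde\xi_n-\xi_p\|_\Omega=\infty\quad\text{a.s.}$$

The next result gives the exact rate under exponential decay.

**3.3. Theorem.** *Let $\rho(s)=e^{-\gamma s}$ with $\gamma>0$, and $\omega(u)=(\log(e/u))^{-b}$ with $b\ge0$. Put*
$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\min\{b,\ 2/(d+4)\}} .$$

*(i) We have $\displaystyle\inf_{\tilde\xi_n}\sup_{\mathcal P(\rho,\omega)}\mathbb E\|\tilde\xi_n-\xi_p\|_\Omega\asymp\varepsilon_n$.*

*(ii) The estimator (2.1) with $h=(\log n/n)^{1/(d+4)}$ attains this order. It also satisfies $\|\xi_{p,n}-\xi_p\|_\Omega=O(\varepsilon_n)$ a.s. under every law in the class.*

*(iii) If $0<b<2/(d+4)$, there is $c>0$ such that, for every sequence of estimators, some law in the class gives $\limsup_n\varepsilon_n^{-1}\|\tilde\xi_n-\xi_p\|_\Omega\ge c$ a.s.*

Under polynomial decay, the loss already occurs for Hölder censoring laws.

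**3.4. Theorem.** *Let $\rho(s)=s^{-a}$ with $a\ge2+2/d$, and $\omega(u)=u^\beta$ with $0<\beta\le1$. For every $x\in\Omega$,*
$$\inf_{\tilde\xi_n}\sup_{\mathcal P(\rho,\omega)}\mathbb E|\tilde\xi_n(x)-\xi_p(x)|\asymp\varepsilon_n':=n^{-\min\{a\beta/(2+d\beta),\ 2/(d+4)\}} .$$
*The estimator (2.1) with $h=\sqrt{\varepsilon_n'}$ attains this order.*

The loss in Theorems 3.2 and 3.3 disappears if association is replaced by geometric mixing, or if $G$ is known.

**3.5. Proposition.** *Assume **B1**–**B4**, with $G$ only measurable in $x$, and take $h=(\log n/n)^{1/(d+4)}$.*

*(i) If $(W_i)$ is strongly mixing with $\alpha(s)\le Me^{-\gamma s}$, $\gamma>0$, then $\|\xi_{p,n}-\xi_p\|_\Omega=O(h^2)$ a.s.*

*(ii) If **B5** holds with $\rho(s)=e^{-\gamma s}$, $\gamma>0$, then an estimator that uses $G$ has uniform error $O(h^2)$ a.s.*

**3.6. Remark.** The estimator in Theorem 3.3 uses neither $b$ nor $\gamma$. For $b=0$, assumption **B6** is void and the minimax risk does not tend to zero. Theorems 3.2 and 3.3 also hold for estimating $F(t|x)$ uniformly on $[0,\tau]\times\Omega$. The upper bounds follow from (5.2) below. The lower bounds follow because, by **B2**, rearranging an estimator of $F$ multiplies its uniform error by at most $2M$.

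## 4. Least favourable models

### 4.1. Description of the models

The constants $c_1$ (small), $c_2$ (large), $\eta$ (small) and $c_0\le 1/8$ (small) are chosen in this order. They depend only on $d,p,\tau$.

**The base law.** Let $q,q_0$ be $\mathcal C^\infty$ densities on $\mathbb R$, positive on $(0,1)$ and zero elsewhere. We take $q$ symmetric about $1/2$ and equal to $1$ on $[1/4,3/4]$. We take $q_0$ with $p$-quantile $\tau/2$. Set
$$f_0(x,t)=q(x_1)\cdots q(x_d)\,q_0(t)\big\{1+c_1(x_1-\tfrac12)(x_2+\dots+x_d+t)\big\},\qquad S_0(x,t)=\int_t^1f_0(x,s)\,ds .$$
Fix the following $\mathcal C^\infty$ functions:

- $A$ and $A_1$ have compact support in $(0,1)$, with $A=1$ on $[\tau/4,3\tau/4]$ and $A_1=1$ on the support of $A$;
- $\phi$ is supported in $[-1/4,1/4]^d$, with $\phi(0)=1$ and $\int\phi(x)\,dx_1=0$ for all $x_2,\dots,x_d$;
- $\Phi\ge0$ is supported in $(-1,1)^d$ and equals $1$ on $[-1/2,1/2]^d$.

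**The cells.** Take finitely or countably many disjoint cubes $Q_k=\{x:|x-y_k|\le h_k\}\subset\Omega_0$, with centres $y_k\in\Omega$. The *core* of $Q_k$ is $\{|x-y_k|\le h_k/4\}$. Each cell has an amplitude $r_k>0$, a fine scale $w_k>0$ and an integer memory length $L_k\ge1$. We require
$$r_k\le c_0h_k^2,\qquad w_k\le c_0h_k,\qquad\text{and } r_k/h_k^2\to0\text{ if there are infinitely many cells.} \tag{4.1}$$
Put $\phi_k(x)=\phi((x-y_k)/h_k)$, and define $\Phi_k$ likewise.

**The fine pattern.** Let $\chi(u)=\cos(\pi u/2)\mathbb 1_{\{|u|\le1\}}$ be the usual cosine window, so that $\sum_{j\in\mathbb Z}\chi(u-j)^2=1$. For parameters $\sigma_{k,j}\in\{\pm1,\pm\mathrm i\}$, define
$$V_k(x)=e^{3\pi\mathrm ix_1/(2w_k)}\sum_{j\in\mathbb Z^d:\ |w_kj-y_k|\le h_k/4+w_k}\sigma_{k,j}\prod_{m=1}^d\chi\Big(\frac{x_m}{w_k}-j_m\Big).$$
This function vanishes outside $\{|x-y_k|\le h_k/2\}$.

**The lifetimes.** For parameters $\vartheta_k\in\{\pm1\}$ and states $z_k\in\{\pm1\}$, put
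$$S_\vartheta(x,t)=S_0(x,t)+A(t)\sum_k\vartheta_kr_k\phi_k(x),$$
$$S_z(x,t)=S_\vartheta(x,t)+\eta\sum_kz_k\Big\{A_1(t)\operatorname{Re}\big(e^{\mathrm it}V_k(x)\big)-c_2w_k\,\partial_{1}\Phi_k(x)\int_t^1q_0\Big\}. \tag{4.2}$$
Let $f_\vartheta=-\partial_tS_\vartheta$ and $f_z=-\partial_tS_z$. The second term in braces moves the first covariate by a distance of order $w_k$. Its purpose is to make the model monotone in $z$.

Take independent Bernoulli variables $\zeta_{k,i}$ with means $2^{-1/L_k}$, and put
$$z_k(i)=2\prod_{s=1}^{L_k}\zeta_{k,i+s}-1 .$$
Each $z_k(i)$ is a fair sign, and $z_k(i),z_k(j)$ are independent when $|i-j|\ge L_k$. Given all the states, the $W_i$ are drawn independently, with densities $f_{z(i)}$. The sequence is strictly stationary and has the smooth marginal density $f_\vartheta$.

**The censoring.** For $x\in Q_k$ and $0\le t<1$, set
$$G_*=e^{-t}\frac{S_0}{S_\vartheta},\qquad D=\frac2\eta\big(e^{-t}f_0-G_*f_\vartheta\big),\qquad
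\overline G(t|x)=G_*+D\operatorname{Im}\big(e^{\mathrm it}V_k(x)\big). \tag{4.3}$$
For all other $x$ and $t\ge0$, set $\overline G(t|x)=e^{-t}$. Denote the resulting law by $P_{\vartheta,\sigma}$.

The patterns in (4.2) and (4.3) are a quarter period apart. Their interaction therefore averages out in the law of $Y$, but not in the joint law of $Y$ and $\delta$.

### 4.2. Properties of the models

**4.1. Proposition.** *There is $M_0(d,p,\tau)$ such that, under (4.1), every $P_{\vartheta,\sigma}$ is well defined and has the following properties.*

*a) Assumptions **B1**–**B4** hold with $M=M_0$, and **B3** also holds for $(X_i,Y_i)$. The function $G$ is continuous, and*
$$|G(t|x)-G(t|x')|\le M_0\sup_kr_k\min\{1,|x-x'|/w_k\}.$$

*b) The sequence $(W_i)$ is associated.*

*c) For $s\ge1$, the absolute covariances between the coordinates of $(X_i,T_i,Y_i)$ and those of $(X_{i+s},T_{i+s},Y_{i+s})$ have sum at most $M_0\sum_{k:L_k>s}(w_kh_k^d)^2$.*

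Suppose $\omega$ is non-decreasing and $\omega(u)/u$ is non-increasing. This holds for our moduli when $b\le 1$ and $\beta\le1$. Then $P_{\vartheta,\sigma}\in\mathcal P(\rho,\omega)$ as soon as
$$\sum_{k:L_k>s}(w_kh_k^d)^2\le\rho(s)\ \text{ for all }s\ge1,\qquad r_k\le\omega(w_k)\ \text{ for all }k. \tag{4.4}$$

Let $\overline P$ be the mixture obtained by drawing all $\vartheta_k$ and $\sigma_{k,j}$ independently and uniformly.

**4.2. Proposition.** *Let $c_3=1/\sup f_0$. For every estimator and every finite set $\mathcal K$ of cells,*
$$\overline P\big(|\tilde\xi_n(y_k)-\xi_p(y_k)|<c_3r_k\text{ for all }k\in\mathcal K\big)\le\prod_{k\in\mathcal K}\big(1-2^{-2-n/L_k}\big)+8^dM_0\,n^2\sum_{k\in\mathcal K}(h_kw_k)^d. \tag{4.5}$$

## 5. Auxiliary results and proofs

### 5.1. Lower bounds

**Proof of Proposition 4.1.** In this proof, hidden constants depend only on $d,p,\tau$. Direct integration gives
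$$\int\chi(u)e^{3\pi\mathrm iu/2}du=\int\chi(u)^2e^{3\pi\mathrm iu}du=\int\chi(u)\chi(u-1)e^{3\pi\mathrm iu}du=0 .$$
For the last two integrals, use $\chi(u)^2=(1+\cos\pi u)/2$ on $[-1,1]$ and $\chi(u)\chi(u-1)=(\sin\pi u)/2$ on $[0,1]$. Consequently:

$(*)$ Each of $V_k$ and $V_k^2$ is a sum of $O((h_k/w_k)^d)$ bounded pieces with bounded overlap. Each piece is $O(1/w_k)$-Lipschitz, is supported in a cube of side $2w_k$, and has integral zero in $x_1$.

*a)* Choose $c_1$ small. On the cells we then have $f_0\ge q_0/2$, and also
$$|f_\vartheta-f_0|\lesssim c_0q_0,\qquad |f_z-f_0|\lesssim(\eta+c_0)q_0 .$$
All perturbations have integral zero in $x_1$. Hence, for small $\eta$ and $c_0$, $f_z$ is a density with $f_0/2\le f_z\le2f_0$. Conditional independence given the states yields **B3**.

By (4.1), the series defining $f_\vartheta$ converges in $\mathcal C^2$ norm, and **B1** follows. For small $c_1$ and $c_0$, the conditional quantile lies in $[\tau/4,3\tau/4]$. The conditional density is bounded below on $[\tau/8,\tau]$, which gives **B2**.

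On $Q_k$, the functions $G_*-e^{-t}$ and $D$ vanish unless $x$ is in the core and $t$ is in the support of $A$. They and their $t$-derivatives are $O(r_k)$, and their $x$-derivatives are $O(r_k/h_k)$. So $\overline G(\cdot|x)$ is decreasing for small $c_0$, and **B4** holds. Given the states, $(X_i,Y_i)$ has the bounded density $-\partial_t(S_{z(i)}\overline G)$, so its pair densities are bounded too.

The contribution of cell $k$ to $\overline G-e^{-t}$ is $O(r_k)$ and is $O(r_k/w_k)$-Lipschitz in $x$. The supports are disjoint, and $r_k\to0$ if there are infinitely many cells. This proves the continuity of $G$ and the stated modulus.

*b)* Under $f_z$, the variables $X^2,\dots,X^d,T$ are independent, with laws that do not depend on $z$. Given their values $x_2,\dots,x_d,t$, the probability that $X^1>x_1$ is
$$\int_{x_1}^1q+c_1(x_2+\dots+x_d+t)\int_{x_1}^1(v-\tfrac12)q(v)\,dv-\frac{A'(t)}{q_0(t)}\sum_k\vartheta_kr_k\int_{x_1}^1\phi_k+\eta\sum_kz_kH_k(x,t),$$
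where integrals are in the first coordinate and
$$H_k(x,t)=c_2w_k\Phi_k(x)-\frac1{q_0(t)}\,\partial_t\Big[A_1(t)\operatorname{Re}\Big(e^{\mathrm it}\int_{x_1}^1V_k\Big)\Big].$$
By $(*)$, the function $\int_{x_1}^1V_k$ is $O(w_k)$, is $O(1)$-Lipschitz, and vanishes outside the set where $\Phi_k=1$. For large $c_2$ we thus have $0\le H_k\lesssim w_k\mathbb 1_{Q_k}$. So the displayed probability is non-decreasing in $z$.

Its second term has non-negative slope in each of $x_2,\dots,x_d,t$. This slope is bounded away from zero for $x_1\in[1/4,3/4]$. The last two terms vanish for other $x_1$, and are $O(c_0+\eta)$-Lipschitz in these variables. For small $\eta$ and $c_0$, the probability is therefore non-decreasing in $x_2,\dots,x_d,t$ as well.

Generate $X_i^1$ by applying its conditional quantile function to an independent uniform variable. Every coordinate of $(W_i)$ is then a non-decreasing function of independent variables, namely these uniforms, the $X_i^m$ for $m\ge2$, the $T_i$ and the $\zeta_{k,i}$. Such functions are associated [8]; the case of countably many arguments follows by martingale convergence.

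*c)* Let $Z_i$ be a coordinate of $(X_i,T_i,Y_i)$. Its conditional mean given the states has the form $\text{const}+\sum_km_kz_k(i)$. The observations are conditionally independent, and the state processes of different cells are independent. It is therefore enough to show that $|m_k|\lesssim w_kh_k^d$.

For $X^1$ this follows from the bound on $H_k$. For the other coordinates of $W$ we have $m_k=0$. For $Y$, the conditional mean is $\iint S_z\overline G$. The term of (4.2) containing $\partial_1\Phi_k$ is supported where $\overline G=e^{-t}$, so it integrates to zero. What remains is
$$m_k=\eta\iint A_1(t)\Big\{G_*\operatorname{Re}(e^{\mathrm it}V_k)+\tfrac12D\operatorname{Im}(e^{2\mathrm it}V_k^2)\Big\}\,dx\,dt .$$
The functions $G_*$ and $D$ are $O(1)$-Lipschitz in $x$. Each piece in $(*)$ thus contributes $O(w_k^{d+1})$, and $|m_k|\lesssim w_kh_k^d$. □

**Proof of Proposition 4.2.** Let $x$ be in the core of $Q_k$. Averaging over $\sigma$ gives
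$$\mathbb E_\sigma V_k(x)=0,\qquad\mathbb E_\sigma V_k(x)^2=0,\qquad\mathbb E_\sigma|V_k(x)|^2=1 .$$
So the real and imaginary parts of $e^{\mathrm it}V_k(x)$ are centred and uncorrelated, each with variance $1/2$. Also $\partial_1\Phi_k(x)=0$ and $-\partial_t\operatorname{Re}(e^{\mathrm it}V_k)=\operatorname{Im}(e^{\mathrm it}V_k)$. When $z_k=1$, it follows that
$$\mathbb E_\sigma[S_z\overline G]=S_\vartheta G_*=e^{-t}S_0,\qquad
\mathbb E_\sigma[f_z\overline G]=f_\vartheta G_*+\frac{\eta D}2=e^{-t}f_0. \tag{5.1}$$
After division by the density of $X$, these are the conditional survival function of $Y$ and the conditional sub-density of the uncensored observations. They determine the law of $(Y,\delta)$ given $X=x$. Thus, in state $z_k=1$, the averaged law does not depend on $\vartheta_k$. Outside the core, $\vartheta_k$ does not enter at all.

Let $\mathcal G$ be generated by $(z(i),X_i)_{i\le n}$. The conditional density $S_z(x,0)$ of $X_i$ does not involve $(\vartheta,\sigma)$. Hence $\mathcal G$ is independent of $(\vartheta,\sigma)$ under $\overline P$. Given $\mathcal G$, the pairs formed by $\vartheta_k$ and the observations in $Q_k$ are independent over $k$, and are independent of the observations outside the cells.

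Call cell $k$ *blind* if $z_k(1)=\dots=z_k(n)=1$ and the covariates falling in $Q_k$ are at mutual distance at least $2w_k$. In a blind cell, the values $V_k(X_i)$ use disjoint sets of the $\sigma_{k,j}$. The averaged joint law of its observations is then the product of the averaged individual laws, which does not depend on $\vartheta_k$. Therefore, given $\mathcal G$ and all the data, the $\vartheta_k$ of the blind cells are independent fair signs.

The quantile at $y_k$ solves $S_0(y_k,t)+\vartheta_kr_k=(1-p)S_0(y_k,0)$. Its two possible values differ by at least $2c_3r_k$. So the event in (4.5) has conditional probability at most $2^{-\nu}$, where $\nu$ is the number of blind cells in $\mathcal K$.

The events $\{z_k(1)=\dots=z_k(n)=1\}$ are independent, with probabilities at least $2^{-1-n/L_k}$. By **B3**, the distance condition fails in $Q_k$ with probability at most $M_0n^2(2h_k)^d(4w_k)^d$. This gives (4.5). □

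In the next three proofs we use $\sum_kh_k^d\le1$, which holds because the cells are disjoint.

**Proof of Theorem 3.2.** For each $j\ge1$, take a group of $j$ cells with parameters
$$L=n_j,\qquad r=j\,a_{n_j},\qquad h=r^{1/3},\qquad w=\min\{c_0h,\ \rho(n_j),\ 2^{-j}n_j^{-2}\}.$$
Let $n_j$ increase so fast that $h\le c_02^{-j}/(10j)$. All cells then fit in a row inside $\Omega$, and (4.1) holds. The first condition of (4.4) holds too. So every $P_{\vartheta,\sigma}$ satisfies **B1**–**B5** with continuous $G$.

For group $j$ and $n=n_j$, the bound (4.5) is $(7/8)^j+O(2^{-j})$. By the Borel–Cantelli lemma, $\overline P$-almost surely,
$$\|\tilde\xi_{n_j}-\xi_p\|_\Omega\ge c_3\,j\,a_{n_j}\quad\text{for all large }j .$$
By Fubini's theorem, this holds almost surely under some $P_{\vartheta,\sigma}$. □

**Proof of the lower bounds in Theorem 3.3.** First let $0<b<2/(d+4)$. For large $n$, take a row of $\lceil n^{b/4}\rceil$ cells with
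$$L=\Big\lceil\frac{8n}{b\log n}\Big\rceil,\qquad w=e^{-\gamma L},\qquad r=\omega(w)\asymp\varepsilon_n,\qquad h=r^{1/3}.$$
The length of the row tends to zero, and (4.1) and (4.4) hold. Since $2^{-n/L}\ge n^{-b/8}$, the bound (4.5) is at most
$$\exp(-n^{b/8}/4)+O(n^2e^{-\gamma L}),$$
which tends to zero. This proves the lower bound in (i).

For (iii), use simultaneously the rows belonging to a sequence $n_j$. Let $n_j$ increase so fast that the rows fit disjointly in $\Omega$ and the bounds above are summable. Conditions (4.1) and (4.4) still hold. The Borel–Cantelli and Fubini argument of the previous proof gives (iii).

For $b=0$, take one cell with $h=1/12$, $r=c_0h^2$, $L=n$ and $w=e^{-\gamma n}$. The bound (4.5) is $7/8+o(1)$, so the risk stays away from zero.

For $b\ge2/(d+4)$ the classical argument suffices. Take independent data, $\overline G(t|x)=e^{-t}$, and the densities $f_0$ and $f_0-r\phi_kA'$, one for each cell. Use $\asymp h^{-d}$ cells with $h=(\log n/n)^{1/(d+4)}$ and $r=ch^2$. The proof of Proposition 4.1, with the terms containing $z$ omitted, shows that these laws belong to the class. Their quantile curves are separated by a multiple of $r$. Their Kullback–Leibler divergences from the base law are $\lesssim nr^2h^d=c^2\log n$. For small $c$, Theorem 2.5 of Tsybakov [13] gives the bound. □

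**Proof of the lower bound in Theorem 3.4.** Use the last family with one cell centred at $x$ and $h=n^{-1/(d+4)}$. The divergence is bounded, so the two-point bound [13, Theorem 2.2] gives the order $n^{-2/(d+4)}$.

For the other term, put $v_n=n^{-a\beta/(2+d\beta)}$. Take one cell of Section 4 centred at $x$, with
$$h=v_n^{1/2},\qquad w=c\,v_n^{1/\beta},\qquad r=\min\{c_0h^2,w^\beta\}\asymp v_n,\qquad L=n,$$
where $0<c\le1$. Condition (4.1) holds for large $n$. Since $(wh^d)^2=c^2n^{-a}$, so does (4.4). Next,
$$n^2(hw)^d=c^d\,n^{2-ad(\beta+2)/(4+2d\beta)}\le c^d,$$
because $ad\ge2d+2$ gives $ad(\beta+2)-4(2+d\beta)\ge(d-1)(4-2\beta)\ge0$. For small $c$, the bound (4.5) is at most $15/16$. Hence the risk is $\gtrsim v_n$. □

### 5.2. Upper bounds

We use two known inequalities.

- For associated square integrable variables $Z_k$ and Lipschitz functions $g_1,g_2$, with Lipschitz constants $\operatorname{Lip}_k$ in the $k$-th coordinate,
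$$|\operatorname{Cov}(g_1(Z),g_2(Z))|\le\sum_{k,l}\operatorname{Lip}_k(g_1)\operatorname{Lip}_l(g_2)\operatorname{Cov}(Z_k,Z_l)$$
(Bulinski and Shashkin [3, Chapter 1, Theorem 5.3]).
- For independent centred $Z_k$ and $s\ge2$, with an absolute constant,
$$\Big\|\sum Z_k\Big\|_s\lesssim\Big(s\sum\mathbb EZ_k^2\Big)^{1/2}+s\big\|\max|Z_k|\big\|_s$$
(Pinelis [11, Theorem 4.1]).

Let $\kappa$ range over the positive and negative parts of the entries of $KUU^\top$. Let $J_i(t)$ be either $\mathbb 1_{\{Y_i\ge t\}}$ or $\delta_i\mathbb 1_{\{Y_i\le t\}}$. Put
$$\Gamma_n(x,t)=\frac1{nh^d}\sum_{i=1}^n\kappa(u_i)J_i(t),\qquad\Delta_n(x,t)=\max_{\kappa,J}|\Gamma_n(x,t)-\mathbb E\Gamma_n(x,t)| .$$
Each $\Gamma_n$ is monotone in $t$, and its mean is $O(1)$-Lipschitz in $t$.

**5.1. Lemma.** *Assume **B1**, **B2** and **B4**. Let $h^2\le v_n\to0$ and let $n$ be large.*

*a) If $\sup_{\Omega\times[0,\tau]}\Delta_n\lesssim v_n$, then $\|\xi_{p,n}-\xi_p\|_\Omega\lesssim v_n$.*

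*b) If $x\in\Omega$ and $\sup_{t\le\tau}\mathbb E\Delta_n(x,t)^2\lesssim v_n^2$, then $\mathbb E|\xi_{p,n}(x)-\xi_p(x)|\lesssim v_n$.*

*Proof.* Fix $x$ and omit it where convenient. Let $R=\mathbb ER_n$, $N=\mathbb EN_n$ and $\lambda=f/S$. Then
$$R(t)=\int KUU^\top\,(S\overline G)(x+hu,t)\,du,\qquad N'(t)=\int KU\,(S\overline G\lambda)(x+hu,t)\,du .$$
On $[0,\tau]$, the matrix $R$ is Lipschitz and uniformly positive definite. Taylor's formula gives
$$\lambda(x+hu,t)=U(u)^\top\big(\lambda(x,t),\,h\nabla_x\lambda(x,t)^\top\big)^\top+O(h^2).$$
Hence $\mathbf e_1^\top R^{-1}N'=\lambda(x,t)+O(h^2)$. This step uses no regularity of $G$ in $x$.

Suppose $\Delta_n(\tau)\le c$, for a small constant $c$. Since $R_n(t)-R_n(\tau)$ is positive semidefinite, $R_n^{-1}$ is bounded on $[0,\tau]$. We have
$$\Lambda_n(t)-\Lambda(t)=\mathbf e_1^\top\int_0^t(R_n^{-1}-R^{-1})\,dN_n+\mathbf e_1^\top\int_0^tR^{-1}\,d(N_n-N)+O(h^2).$$
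Integration by parts bounds the second integral by a multiple of $\Delta_n(t)+\int_0^\tau\Delta_n$.

For the first integral, let $t_j=j\tau/\lceil1/v_n\rceil$ for $0\le j\le\lceil1/v_n\rceil$. On $(t_{j-1},t_j]$, monotonicity shows that both $\sup\|R_n-R\|$ and the total variation of $N_n$ are $\lesssim v_n+\Delta_n(t_{j-1})+\Delta_n(t_j)$. Therefore
$$|\Lambda_n(t)-\Lambda(t)|\lesssim\Delta_n(t)+Z_n,\qquad Z_n=v_n+\int_0^\tau\Delta_n(s)\,ds+\sum_j\Delta_n(t_j)^2. \tag{5.2}$$
By **B2**, $|\Lambda(t)+\log(1-p)|\ge|t-\xi_p|/M$. So, for some constant $c'$,
$$|\xi_{p,n}-\xi_p|\lesssim Z_n+\int_0^\tau\mathbb 1_{\{|t-\xi_p|\le c'\Delta_n(t)\}}\,dt .$$
This gives a). In case b), $\mathbb EZ_n\lesssim v_n$. By Chebyshev's inequality, the last integral has mean $\lesssim\int\min\{1,v_n^2/s^2\}\,ds\lesssim v_n$. The event $\Delta_n(\tau)>c$ has probability $O(v_n^2)$, and the error is always at most $1$. □

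In the next lemma and the two proofs after it, $h=(\log n/n)^{1/(d+4)}$, $m=\lceil\log n\rceil$, $n$ is large, and $\|\cdot\|$ is the $L^{2m}$ norm. The maximum of polynomially many variables then has norm at most a constant times the largest of their norms. Let $\nu_N$ be the number of $i\le N$ with $|X_i-x|\le h$.

**5.2. Lemma.** *Assume **B1**, **B3** and **B5** with $\rho(s)=e^{-\gamma s}$. Then $\|\nu_N\|\lesssim Nh^d+\log^3n$ for $N\le n$. Further, let $\log^2n\le L\le n/\log n$, and let $g$ be $e^{2L}$-Lipschitz with $|g(u,t)|\le\mathbb 1_{\{|u-x|\le h\}}$. Then*
$$\frac1{nh^d}\Big\|\sum_{i=1}^n\big(g(W_i)-\mathbb Eg(W_i)\big)\Big\|\lesssim h^2+\sqrt{\frac{L\log n}n}. \tag{5.3}$$
*If **B5** is replaced by $\alpha(s)\le Me^{-\gamma s}$, the same conclusions hold without the Lipschitz condition.*

*Proof.* At first, allow $g$ to be supported in $\{|u-x|\le2h\}$. Cut $\{1,\dots,N\}$ into consecutive blocks of length $\ell=\lceil cL\rceil$, the last one possibly shorter. Let $\Sigma_k$ be the centred block sums, and consider the blocks of one parity.

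Expand $\mathbb E(\sum\Sigma_k)^{2m}$ into at most $n^{2m}$ mixed moments. Factor each of them one block at a time, in at most $2m$ steps. Since $|\Sigma_k|\le2n$, the covariance inequality bounds the error at each step by
$$(2m)^2(2n)^{2m}e^{4L}\,n^2Me^{-\gamma\ell}.$$
Thus the $2m$-th moment differs from its value for independent blocks by at most $\exp\{O(\log^2n)+4L-\gamma\ell\}$. This is at most $1$ when $c$ is large. Under mixing, use instead the bound $4\alpha(\ell)(2n)^{2m}$ at each step.

By **B1** and **B3**, $\sum\mathbb E\Sigma_k^2\lesssim N(h^d+Lh^{2d})$. The moment inequality for independent variables, applied to both parities, gives
$$\Big\|\sum_{i=1}^N\big(g(W_i)-\mathbb Eg(W_i)\big)\Big\|\lesssim1+\sqrt{mN(h^d+Lh^{2d})}+m\max_k\|\Sigma_k\|. \tag{5.4}$$
Apply (5.4), with $L=\log^2n$ and the trivial bound $|\Sigma_k|\le2\ell$, to a $1/h$-Lipschitz function lying between $\mathbb 1_{\{|u-x|\le h\}}$ and $\mathbb 1_{\{|u-x|\le2h\}}$. This proves the bound on $\|\nu_N\|$.

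For $g$ as in the statement, that bound and stationarity give $\|\Sigma_k\|\lesssim Lh^d+\log^3n$. Insert this into (5.4) with $N=n$. Since $m/(nh^d)\asymp h^4$ and $mL\lesssim n$, we obtain (5.3). □

We now set up a decomposition used for both theorems. Fix $x,t,\kappa,J$. Then
$$\mathbb E[J_i(t)\mid(W_j)_j]=I(T_i)\Psi(W_i),$$
where $I$ is the indicator of a half-line with endpoint $t$, and $\Psi(u,s)$ is $\overline G(t|u)$ or $\overline G(s|u)$. Write
$$\mathbb G(\psi)=\frac1{nh^d}\sum_{i=1}^n\big\{\kappa(u_i)\psi(W_i)-\mathbb E[\kappa(u_i)\psi(W_i)]\big\}.$$
Then $\Gamma_n-\mathbb E\Gamma_n=\Gamma_n^\circ+\mathbb G(I\Psi)$, where $\Gamma^\circ_n$ is a sum of conditionally independent centred terms.

Extend $\Psi$ beyond the unit cube by nearest-point projection. Let $\Psi_w$ be its convolution in $u$ with $w^{-d}K(\cdot/w)$. Our moduli with $b,\beta\le1$ satisfy $\omega(w)\ge w$, so **B4** and **B6** give
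$$|\Psi-\Psi_w|\lesssim\omega(w),\qquad\operatorname{Lip}(\Psi_w)\lesssim\omega(w)/w. \tag{5.5}$$
Finally, let $I_v$ be a $1/v$-Lipschitz function with values in $[0,1]$ that equals $I$ outside $[t-v,t+v]$.

**Proof of the upper bounds in Theorem 3.3.** The case $b=0$ is trivial. The classes decrease as $b$ grows, so we may assume $0<b\le2/(d+4)<1/2$.

Conditional Hoeffding bounds and Lemma 5.2 give
$$\|\Gamma_n^\circ\|\lesssim\frac{\sqrt m\,\|\nu_n^{1/2}\|}{nh^d}\lesssim h^2 .$$
Take $v=1/n$. The function $|I-I_v|$ is dominated by an $n$-Lipschitz function $I^*\le1$ supported in $[t-2v,t+2v]$. Hence $|\mathbb G((I-I_v)\Psi)|\le|\mathbb G(I^*)|+O(v)$. By (5.3) with $L=\log^2n$, this has norm $\lesssim h^2$.

Let $L_j=2^j\log^2n$ and $w_j=e^{-L_j}$. Let $j_*$ be the last index with $L_j\le n/\log n$. Decompose
$$\Psi=\Psi_{w_0}+\sum_{j=1}^{j_*}(\Psi_{w_j}-\Psi_{w_{j-1}})+(\Psi-\Psi_{w_{j_*}}).$$
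By (5.5), the $j$-th difference is $O(L_j^{-b})$. After multiplication by $\kappa I_v$ and division by this bound, its Lipschitz constant is $O(n+e^{L_j})$, hence at most $e^{2L_j}$. So (5.3) applies to it with $L=L_j$. It applies to the first term with $L=L_0$. The last term contributes at most a multiple of $L_{j_*}^{-b}(1+\nu_n/(nh^d))$. Altogether,
$$\|\mathbb G(I_v\Psi)\|\lesssim h^2+\sum_{j=1}^{j_*}L_j^{-b}\Big(h^2+\sqrt{\frac{L_j\log n}n}\Big)+L_{j_*}^{-b}\lesssim h^2+\Big(\frac{\log n}n\Big)^b\lesssim\varepsilon_n .$$

Thus $\|\Delta_n(x,t)\|\lesssim\varepsilon_n$ uniformly in $(x,t)$. Replace $\Omega\times[0,\tau]$ by a grid of mesh at most $1/n$. By monotonicity in $t$ and the Lipschitz property of $\kappa$, this changes the supremum by $O(h^{-d-1}/n)=O(h^2)$. Hence $\|\sup\Delta_n\|\lesssim\varepsilon_n$.

By Markov's inequality, $\sup\Delta_n\lesssim\varepsilon_n$ outside an event of probability at most $e^{-2m}\le n^{-2}$. Lemma 5.1 a) gives the bound in expectation, and the Borel–Cantelli lemma gives the almost sure bound. □

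**Proof of Proposition 3.5.** In case (i), inequality (5.3) with $L=\log^2n$ applies directly to $\mathbb G(I\Psi)$. The bound on $\Gamma_n^\circ$ and the grid argument are unchanged, and Lemma 5.1 a) concludes.

In case (ii), take $J_i(t)=\delta_i\mathbb 1_{\{Y_i\le t\}}/\overline G(Y_i|X_i)$. This is bounded and monotone in $t$, and the corresponding $\Psi$ equals $1$. The preceding proof therefore applies to both normalized sums in
$$\tilde F_n(t|x)=\frac{\sum_iK(u_i)J_i(t)}{\sum_iK(u_i)},$$
and gives uniform fluctuations $O(h^2)$ a.s. Their biases are $O(h^2)$, by **B1** and the symmetry of $K$. By **B2**, the estimator $\int_0^\tau\mathbb 1_{\{\tilde F_n(t|x)<p\}}dt$ has the stated rate. □

**Proof of the upper bound in Theorem 3.4.** The two exponents in $\varepsilon_n'$ agree at $\beta_*=4/(a(d+4)-2d)$. Since $a>2$, we have $\beta_*<1/a$. The classes decrease as $\beta$ grows, so we may assume $\beta\le\beta_*$. With $h^2=\varepsilon_n'$ and $w_*=n^{-a/2}h^{-d}$, we then have
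$$w_*^\beta=\varepsilon_n',\qquad\|\Gamma_n^\circ\|_2\lesssim(nh^d)^{-1/2}\le\varepsilon_n' .$$

Let $y,v\le1$. Suppose $g$ is bounded, $O(1/v)$-Lipschitz, and supported within the unit cube on a set of volume $O(y)$. By **B3** and **B5**, the covariance of $g(W_i)$ at lag $s\geq 1$ is $\lesssim\min\{y^2,v^{-2}s^{-a}\}$ in absolute value. Summing over lags,
$$\operatorname{Var}\sum_{i=1}^ng(W_i)\lesssim ny+ny^2\min\{n,(yv)^{-2/a}\}. \tag{5.6}$$

Now put $w_j=2^{-j}h$, $\psi_0=\Psi_{w_0}$ and $\psi_j=\Psi_{w_j}-\Psi_{w_{j-1}}$ for $j\ge1$. Let $\mu_0=1$ and $\mu_j=w_j^\beta$ for $j\ge1$. By (5.5),
$$\Psi=\sum_{j\ge0}\psi_j,\qquad|\psi_j|\lesssim\mu_j,\qquad\operatorname{Lip}(\psi_j)\lesssim\mu_j/w_j .$$
For each $j$, write $I=I_{w_j}+\sum_{k>j}(I_{w_k}-I_{w_{k-1}})$ in $L^2$. Apply (5.6) first with $(y,v)=(h^d,w_j)$, then with $(y,v)=(h^dw_k,w_k)$. Using $2d/a\le d$ in the second case, we get
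$$\|\mathbb G(I_{w_j}\psi_j)\|_2\lesssim\mu_j\Big[(nh^d)^{-1/2}+\min\{1,(w_*/w_j)^{1/a}\}\Big],$$
$$\|\mathbb G((I_{w_k}-I_{w_{k-1}})\psi_j)\|_2\lesssim\mu_j\,(nh^d)^{-1/2}\big(w_k^{1/2}+w_k^{1-2/a}\big).$$
Since $a>2$ and $\sum\mu_j\lesssim1$, the terms containing $(nh^d)^{-1/2}$ sum to $O(\varepsilon_n')$. For $j=0$, the condition $a\ge2+2/d$ gives
$$(w_*/h)^{1/a}=n^{-1/2}h^{-(d+1)/a}\le(nh^d)^{-1/2}.$$
For $j\ge1$, the condition $0<\beta<1/a$ gives
$$\sum_{j\ge1}w_j^\beta\min\{1,(w_*/w_j)^{1/a}\}\lesssim w_*^\beta=\varepsilon_n' .$$
Hence $\|\Delta_n(x,t)\|_2\lesssim\varepsilon_n'$ uniformly in $t$, and Lemma 5.1 b) completes the proof. □
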